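# The Optimal PAC Bound from Regions Verified Around the Test Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal verification turns a test point into a region on which the loss of a neural network is known. Walker and Lomuscio proposed using such regions to tighten Probably Approximately Correct (PAC) bounds, and analysed a region that is independent of the test set. Regions verified around the test points are not independent of it, and their total mass need not even concentrate. We ask how much they are worth.

We determine the optimal leading term. If the regions around $m$ test points together have mass $p$, then $m$ can be replaced in Hoeffding's bound by $m/v(p)$, where $v(p)=\frac{1-p}{p}\log\frac1{1-p}$. This holds for every distribution and verifier, however the regions overlap, up to an iterated logarithm and a remainder of order $\mathrm{polylog}(m)/m$. No estimate has a smaller leading constant at any $p\in(0,1)$. We also find the optimal constant for verifiers that certify only correct behaviour.

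## 1 Introduction

Certifying a neural network for deployment requires a bound on its true error. With $m$ independent test points, the usual bound has the form
$$\text{true error}\le\text{estimate}+\sqrt{\frac{\log(1/\delta)}{2m}},$$
so halving the margin takes four times as much labelled data.

Walker and Lomuscio [1] suggested getting more from each test point by formally verifying a region around it. They measure the benefit by the mass $p_\Delta$ of the verified region $\Delta$, which they treat as known. Their analysis, however, requires $\Delta$ to be independent of the test set. This leaves a question about the procedure that motivates their work.

> If $\Delta$ is the union of the regions verified around the test points themselves, what is the tightest PAC bound in terms of $p_\Delta$?

We show that, to leading order, the answer is
$$\text{true error}\le\text{estimate}+\sqrt{\frac{v(p_\Delta)\log(1/\delta)}{2m}},\qquad v(p)=\frac{1-p}{p}\log\frac1{1-p}.$$
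A region fixed in advance would give $1-p$ in place of $v(p)$. Since $v(p)=1-p/2+O(p^2)$, a small region built from the test points is worth half as much as a fixed one. When nearly everything is verified, the dependence costs a logarithmic factor in the variance.

Related work is discussed next, and Section 2 fixes the setting. Section 3 constructs the estimate, proves the bound and proves it optimal. Section 4 concludes, and the appendix contains the supporting lemmas.

### 1.1 Related Work

The setting is that of [1], but we use none of its theorems. Its Theorem 2, which is centred at the ordinary test error, cannot hold as stated. The margin there is asymptotic to $\sqrt{\log(1/\delta)/(2m(1+p_\Delta))}$. For a Bernoulli$(1/2)$ loss with $p_\Delta=1/2$ and $\delta=10^{-4}$, the failure probability therefore tends to about $2.3\times10^{-4}$. Our bound changes the centre as well as the margin. More recently, [2] obtained generalisation bounds by verifying the stability of the training algorithm, which is a different use of verification.

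The mass outside a union of neighbourhoods of sample points is a generalised missing mass. Maurer [3] studied leave-one-out and martingale estimates of it, and observed that one rare point can destroy its concentration. Further second-moment bounds for leave-one-out estimates appear in [4, 5, 6]. These works estimate the mass, whereas we use known masses to estimate the error. Section 3.5 shows that the leave-one-out estimate is strictly suboptimal for our problem.

When the regions partition the input space, the problem belongs to survey sampling. For equal cells, $v$ is the variance factor of the Horvitz–Thompson estimate [7]. Comparing each observation with the part of the population not yet seen goes back to Des Raj [8] and to capture–recapture [9], and is combined with supermartingales in [10]. Our contribution is to attain the equal-cell variance for arbitrary overlapping regions, in terms of the mass actually verified. To do so, we greedily remove a few influential points, in the spirit of Kleitman and Winston [11]. The removal is analysed with the statistically equivalent blocks of Tukey [12] and Fraser [13].

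## 2 Preliminaries

### 2.1 PAC Bounds

Let $\mathcal D$ be a distribution on a standard Borel space $\mathcal Z=\mathcal X\times\mathcal Y$. Fix a network, and let $l:\mathcal Z\to[0,1]$ be its loss. The test set $S=(z_1,\dots,z_m)$ consists of independent draws from $\mathcal D$. The true and evaluated errors are
$$R=\int l\,d\mathcal D,\qquad \hat R=\frac1m\sum_{i=1}^m l(z_i).$$

**Theorem 1 ([14]).** *With probability at least $1-\delta$, we have $|R-\hat R|\le\sqrt{\log(2/\delta)/(2m)}$.*

This margin is $\sqrt{2\sigma^2\log(2/\delta)/m}$ with $\sigma^2=1/4$. Bernstein's inequality allows $\sigma^2=R(1-R)$, with a remainder of order $\log(2/\delta)/m$. We seek the smallest $\sigma^2$ that verification allows.

### 2.2 Verification

A *verifier* assigns to each $z$ a possibly empty region $V(z)\subseteq\mathcal Z$ on which the loss equals $l(z)$. We require only that $\{(z,z'):z'\in V(z)\}$ is measurable. For example, a proof that a classifier's prediction is constant on a ball $\mathcal E$ around $x$ gives $V(x,y)=\mathcal E\times\{y\}$ for the 0–1 loss.

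A verifier is *zero-loss* if $V(z)=\emptyset$ whenever $l(z)>0$. This is the kind of information considered in [1].

## 3 PAC Bounds from Regions Around the Test Points

We first formalise the problem and construct the estimate. Theorem 2 gives the bound, and Theorem 4 shows that its leading constant is optimal. We then evaluate the gain.

### 3.1 Problem Formalisation

Let $\Delta=\bigcup_{i\le m}V(z_i)$ and $p_\Delta=\mathcal D(\Delta)$. Following [1], we treat masses of verified regions as known. Specifically, we assume that the mass of any union of the $V(z_i)$ can be computed. Section 5.1 explains how unlabelled data can supply these masses.

Split $\mathcal D$ into $d\nu_1=l\,d\mathcal D$ and $d\nu_0=(1-l)\,d\mathcal D$, with total masses $a_1=R$ and $a_0=1-R$. For $b\in\{0,1\}$, put
$$p_b=\nu_b(\Delta),\qquad r_b=a_b-p_b.$$
Regions with different losses are disjoint, so the $\nu_b$-mass of a union of regions is computable. We always have $R\in[p_1,1-p_0]$. For a zero-loss verifier, $p_0=p_\Delta$ and $p_1=0$.

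For $0<r<a$ and $x,y>0$, define
$$u(a,r)=\Big(\int_0^1\frac{ds}{a^{1-s}r^{s}}\Big)^{-1}=\frac{ar\log(a/r)}{a-r},\qquad H(x,y)=\frac{xy}{x+y},$$
and extend both by continuity. Note that $v(p)=u(1,1-p)$. The optimal variance will be
$$\sigma^2=H\big(u(a_0,r_0),\,u(a_1,r_1)\big).\tag{1}$$

Geometric and harmonic means are non-decreasing, homogeneous of degree one and concave, so $u$ and $H$ are too. Elementary calculus gives
$$r\le u(a,r)\le\min\{a,\ r(1+\log(a/r))\},\qquad H(x,y)\le\min\{x,\ y,\ (x+y)/4\},\tag{2}$$
$$H(x,y)+d/2\le H(x+d,y+d)\le H(x,y)+d\qquad(d\ge0).\tag{3}$$
In particular, $\sigma^2\le1/4$.

To see where (1) comes from, reveal the test points one at a time. If the unverified masses before the $i$th point are $r_{0,i}$ and $r_{1,i}$, then under the 0–1 loss its outcome carries Fisher information $1/r_{0,i}+1/r_{1,i}$ about $R$. Formula (1) results if each mass decays geometrically from $a_b$ to $r_b$. The *expected* mass is log-convex in $i$, so for given endpoints geometric decay is its worst case.

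The *realised* mass can behave much worse. A rare point with a huge region may arrive last, making $p_\Delta$ large when no test points remain to benefit from it. We therefore move such points forward, and show that this introduces very little bias.

### 3.2 Constructing the Estimate

Let $m\ge3$ and $\delta\in(0,1)$, and let $\varepsilon>0$ be small. Set
$$L=\log\frac m\delta,\qquad B=\Big\lceil\frac L\varepsilon\Big\rceil,\qquad k=\Big\lceil\frac{L^2}{\varepsilon^4}\Big\rceil,\qquad \rho=\frac{L^4}{\varepsilon^8m},\qquad\gamma=\varepsilon\rho,$$
and assume $\rho\le1$. Put $m_j=\lfloor jm/B\rfloor$. Give each test point an independent uniform mark for breaking ties.

We use each point once, adding its region to the current verified region when we do. Stage $j=0,\dots,B-1$ has two parts.

1. **Promotion.** For $b=0$ and then $b=1$, repeat the following $k$ times. Among all unused points, use the one whose region adds the most $\nu_b$-mass.
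2. **Scoring.** Use the remaining points with indices in $(m_j,m_{j+1}]$, in their original order.

For a scored point $z_i$, let $\Delta_i$ be the verified region just before it is used. Put $q_i=1-\mathcal D(\Delta_i)$ and $r_{b,i}=a_b-\nu_b(\Delta_i)$. If the true error were $x$, the mean loss outside $\Delta_i$ would be
$$\theta_i(x)=\frac{x-\nu_1(\Delta_i)}{q_i}.$$
Clip this to $[0,1]$, and set it to $0$ if $q_i=0$. Define
$$w_i(x)=\frac1{q_i\theta_i(x)(1-\theta_i(x))+\gamma},\qquad \psi(x)=\sum_{i\text{ scored}}\mathbf 1\{z_i\notin\Delta_i\}\,w_i(x)\big(l(z_i)-\theta_i(x)\big).$$
The function $\psi$ is continuous. It is non-increasing because
$$\frac{l-\theta}{q\theta(1-\theta)+\gamma}=\frac{l}{q\theta+\gamma/(1-\theta)}-\frac{1-l}{q(1-\theta)+\gamma/\theta}.$$
Our estimate $\tilde R$ is the smallest $x\in[p_1,1-p_0]$ with $\psi(x)\le0$, or $1-p_0$ if there is none.

### 3.3 Tightening the Bound

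For $y\in(0,1]$, write
$$\tau(y)=\log\frac8\delta+2\log\Big(1+\frac1\varepsilon\log\frac1y\Big),$$
with the convention that $y\tau(y)=0$ at $y=0$.

**Theorem 2.** *There are universal constants $K,\varepsilon_0>0$ such that the following holds whenever $\varepsilon\le\varepsilon_0$ and $\rho\le1$. For every distribution, network and verifier, with probability at least $1-\delta$,*
$$|R-\tilde R|\le(1+K\varepsilon)\sqrt{\frac{2\sigma^2\,\tau(\sigma^2)}{m}}+\frac{K\log^4(m/\delta)}{\varepsilon^8\,m}.$$
*On the same event, the bound holds with $\sigma$ replaced by the computable quantity $\tilde\sigma$, obtained by substituting $\tilde R$ for $R$ in (1).*

*Proof.* Here and in the appendix, implied constants are universal. We use Lemmas 6 and 8, which are proved in Section 5.2. Put $\beta=8kB^2/m$, so that $\beta\le64\varepsilon\gamma$.

Let $\sigma_*^2$ be (1) with $a_b,r_b$ replaced by $a_b^*=a_b+\rho$ and $r_b^*=r_b+\rho$. Then $\rho/2\le\sigma_*^2\le1$ and $\log(a_b^*/r_b^*)\le L$.

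We have $1/w_i(R)=H(r_{0,i},r_{1,i})+\gamma$, so (3) gives $w_i(R)\ge\sum_b(r_{b,i}+2\gamma)^{-1}$. By Lemma 8, with probability at least $1-\delta/2$, the event $\mathcal G$ of Lemma 5 holds and
$$\sum_i w_i(R)\ge(1-O(\varepsilon))\,m/\sigma_*^2.\tag{4}$$

For integers $n\ge0$, define
$$y_n=e^{-n\varepsilon},\qquad t_n=\tau(y_n)=\log\frac{8(n+1)^2}{\delta},\qquad\lambda_n=(1+K_1\varepsilon)\sqrt{2y_nt_n/m}.$$
The constant $K_1$ is chosen below, and $\varepsilon_0\le1/K_1$. Apply Lemma 6 to every pair $(\lambda_n,t_n)$, on both sides of $R$. The exceptional events have total probability at most $2\sum_ne^{-t_n}\le\delta/2$. From now on we work outside them, and on the event of Lemma 8.

Choose $n$ with $y_{n+1}<\sigma_*^2\le y_n$, and put $\omega=\lambda_n+\beta$. Since $n\le L/\varepsilon\le m$, we have $t_n=O(L)$. Let $\Gamma=H(r_0,r_1)+\gamma$. By (2) and (3), $\sigma_*^2\le2L\Gamma/\varepsilon$. Hence
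$$\lambda_n^2=O\Big(\frac{L^2\Gamma}{\varepsilon m}\Big)=O(\varepsilon^6\gamma\Gamma),\qquad\text{and so}\qquad\omega=O(\varepsilon\Gamma).\tag{5}$$

Each function $1/w_i$ is $1$-Lipschitz, and $1/w_i(R)\ge\Gamma$. At $x=R\pm\omega$ we therefore have $w_i(x)=(1+O(\varepsilon))w_i(R)$ and $\omega w_i(x)=O(\varepsilon)$. Together with (4), this gives
$$\lambda_n^2\sum_iw_i(x)\Big(1-\tfrac12e^{3\omega w_i(x)}\Big)\ge(1-O(\varepsilon))(1+K_1\varepsilon)^2\,t_n.$$
The implied constant does not depend on $K_1$, so a suitable $K_1$ makes the right-hand side at least $t_n$. Lemma 6 then yields
$$|R-\tilde R|\le\omega\le(1+O(\varepsilon))\sqrt{2\sigma_*^2t_n/m}+\beta.\tag{6}$$

It remains to compare $\sigma_*$ with $\sigma$. If $r_b\ge\rho/\varepsilon$, homogeneity and monotonicity give $u(a_b^*,r_b^*)\le(1+\varepsilon)u(a_b,r_b)$. Otherwise (2) gives $u(a_b^*,r_b^*)\le4\rho L/\varepsilon$. By (3),
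$$\sigma^2\le\sigma_*^2\le(1+\varepsilon)\sigma^2+4\rho L/\varepsilon.\tag{7}$$
Substitute (7) into (6). In the first term use $t_n\le\tau(\sigma_*^2)\le\tau(\sigma^2)$. In the second use $t_n=O(L)$, which leaves $O\big(\sqrt{\rho L^2/(\varepsilon m)}\big)=O(\rho)$. This proves the first claim.

By (5), (6) and (2), $|R-\tilde R|=O(\varepsilon\min_br_b^*)$. Substituting $\tilde R$ for $R$ thus changes each of $a_b^*$ and $r_b^*$, and hence $\sigma_*^2$, by a factor $1+O(\varepsilon)$. Inequality (7) still holds after this substitution. Since $\tilde\sigma^2\le1/4$, we also get $\tau(\sigma_*^2)\le(1+O(\varepsilon))\tau(\tilde\sigma^2)$. The second claim follows in the same way. ∎

**Corollary 3.** *Theorem 2 holds with $\sigma^2$ replaced by $v(p_\Delta)/4$. For a zero-loss verifier and $R<1$, the variance (1) equals*
$$\sigma^2=\frac{R(1-R)}{1-R+R\big/v\big(\frac{p_\Delta}{1-R}\big)}.\tag{8}$$

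*Proof.* A concave homogeneous function is superadditive. By (2),
$$4\sigma^2\le u(a_0,r_0)+u(a_1,r_1)\le u(1,1-p_\Delta)=v(p_\Delta).$$
Differentiation shows that $y\tau(y)$ increases on $[0,1/4]$, which proves the first claim. For (8), use $u(R,R)=R$ and $u(a,a-p)=a\,v(p/a)$. ∎

With $p_\Delta=0$ we recover the variances of Hoeffding and Bernstein. With $p_\Delta=1$ the leading term vanishes. The bound uses the realised mass, so a rare, large region counts whenever it occurs.

### 3.4 Optimality of the Bound

Fix $R_\circ\in(0,1)$. Let $c=c_m$ be positive and bounded away from zero, with $me^{-c}/\log^2m\to\infty$. Put $a_1^\circ=R_\circ$, $a_0^\circ=1-R_\circ$ and $r_0^\circ=a_0^\circ e^{-c}$. We consider two cases:
$$\text{(a)}\quad r_1^\circ=a_1^\circ,\qquad\qquad\text{(b)}\quad r_1^\circ=a_1^\circ e^{-c}.$$
Let $\sigma_\circ^2$ be the corresponding value of (1), and let $\Phi$ be the standard normal distribution function.

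**Theorem 4.** *Let $\kappa>0$. Let $\check R$ be any estimate, possibly randomised, computed from $\mathcal D$, the test points, their losses and their regions. In either case there is a sequence of problems with 0–1 loss for which $R\to R_\circ$, $r_b/r_b^\circ\to1$ in probability, and*
$$\liminf_{m\to\infty}\ \mathbb P\big(|R-\check R|\ge\kappa\sigma_\circ/\sqrt m\big)\ge\Phi(-\kappa).$$
*In case (a), the verifiers are zero-loss.*

*Proof.* Let $N=\lceil m/c\rceil$, and let $\mathcal D$ be uniform on $Nm$ inputs with a common label. Any subset of these inputs is the error set of some ReLU network.

For $R$ a multiple of $1/N$, choose uniformly an error set of mass $R$. Partition the correct inputs uniformly at random into cells of size $m$. In case (b), partition the errors in the same way. In case (a), make each error its own cell. The verifier returns the cell of the test point, except that in case (a) it returns $\emptyset$ at errors. In both cases, an observation amounts to a point, its loss and its cell.

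Take $R=\lfloor NR_\circ\rfloor/N$ and $D=\lceil2\kappa\sigma_\circ N/\sqrt m\rceil/N$. Let $P$ and $P'$ be the laws of the observations at errors $R$ and $R+D$, averaged over the construction. By (2), $\sigma_\circ^2$ lies between multiples of $e^{-c}$ and $(1+c)e^{-c}$, with constants depending on $R_\circ$. The assumption on $c$ therefore gives
$$D\sim2\kappa\sigma_\circ/\sqrt m,\qquad D/r_b^\circ\to0,\qquad Nr_b^\circ\to\infty.$$

Within this proof, let $r_{b,i}$ be the mass of the cells of loss $b$ not seen before observation $i$. For cells of size $m$, the process $r_{b,i}(1-1/N)^{-(i-1)}$ is a martingale. The indicators that distinct cells are unseen are negatively correlated, so its terminal relative variance is $O(1/(Nr_b^\circ))$. Doob's inequality gives, uniformly in $i\le m+1$,
$$r_{b,i}=(1+o_{\mathbb P}(1))\,a_b^\circ e^{-ci/m}.$$
For the errors in case (a), $r_{1,i}=R_\circ+o(1)$. These statements hold under both laws. They give the claimed limits of $r_b$, and also
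$$\sum_{i=1}^m\Big(\frac1{r_{0,i}}+\frac1{r_{1,i}}\Big)=(1+o_{\mathbb P}(1))\frac m{\sigma_\circ^2}.$$

Given the past, observation $i$ opens a new cell of loss $b$ with probability $r_{b,i}$. Given the type of outcome, the point and its cell have the same law under $P$ and $P'$. On the event that $r_{b,i}>D$ for all $b$ and $i$, whose probability tends to one, the likelihood ratio is therefore $\Lambda=\prod_i(1+X_i)$. Here $X_i$ equals $D/r_{1,i}$ for a new error cell, $-D/r_{0,i}$ for a new correct cell, and $0$ otherwise.

Stop if some $r_{b,i}$ falls below $r_b^\circ/2$, which has vanishing probability. Under $P$, the $X_i$ are then martingale differences bounded by a deterministic $o(1)$, and the sum of their conditional variances tends to $4\kappa^2$ in probability. The martingale central limit theorem [15, Corollary 3.1 and Theorem 2.23] says that, under these conditions, $\sum X_i\Rightarrow\mathcal N(0,4\kappa^2)$ and $\sum X_i^2\to4\kappa^2$ in probability. Hence $\log\Lambda\Rightarrow\mathcal N(-2\kappa^2,4\kappa^2)$.

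Every value of $\check R$ is at least $D/2$ from one of $R$ and $R+D$. Consequently,
$$P(|\check R-R|\ge D/2)+P'(|\check R-R-D|\ge D/2)\ge\mathbb E_P\min\{1,\Lambda\}\to2\Phi(-\kappa).$$
Take the hypothesis with the larger probability, and fix an error set and partition for which the probability is at least its average. The laws of $r_0$ and $r_1$ do not depend on this choice. Since $D/2\ge\kappa\sigma_\circ/\sqrt m$, the theorem follows. ∎

Recall that $\Phi^{-1}(1-\delta)\sim\sqrt{2\log(1/\delta)}$ as $\delta\to0$. For fixed $c$, Theorems 2 and 4 thus have the same leading constant when we let $m\to\infty$, then $\delta\to0$, then $\varepsilon\to0$.

Case (a) shows that (8) is optimal for zero-loss verifiers at every $R\in(0,1)$ and $p_\Delta\in(0,1-R)$. Case (b) with $R_\circ=1/2$ shows that $v(p_\Delta)/4$ is optimal for general verifiers at every $p_\Delta\in(0,1)$. When $\sigma\to0$, the lower bound still matches the variance, but it does not match the $\log\log(1/\sigma)$ term in $\tau$.

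### 3.5 Evaluation of Results

We compare variances, expressed as the factor by which verification effectively enlarges the test set. There are two natural benchmarks.

A region fixed in advance gives worst-case variance $(1-p_\Delta)/4$, by averaging the loss over the test points outside it.

The leave-one-out estimate is
$$p_1+\frac{1-p_\Delta}2+\frac1m\sum_i\Big(l(z_i)-\frac12\Big)\mathbf 1\Big\{z_i\notin\bigcup_{j\ne i}V(z_j)\Big\}.$$
Take $N\sim m/c$ equal cells with independent fair losses. Each cell contributes $\pm\frac12\big(\frac1m\mathbf 1\{\text{hit once}\}-\frac1N\mathbf 1\{\text{not hit}\}\big)$ to the error of this estimate. Its mean squared error is therefore asymptotic to $(1+c)e^{-c}/(4m)$, and $p_\Delta\to1-e^{-c}$. The factor $(1+c)e^{-c}$ exceeds $v(1-e^{-c})=c/(e^c-1)$ for every $c>0$, and it gives no gain to first order in $p_\Delta$.

**Table 1.** Effective enlargement of the test set, relative to Theorem 1.

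| $p_\Delta$ | Leave-one-out | Optimal, $1/v(p_\Delta)$ | Region fixed in advance |
|---|---|---|---|
| 0.1 | 1.005 | 1.055 | 1.111 |
| 0.25 | 1.035 | 1.159 | 1.333 |
| 0.5 | 1.181 | 1.443 | 2 |
| 0.9 | 3.03 | 3.91 | 10 |
| 0.99 | 17.8 | 21.5 | 100 |

**Table 2.** Optimal enlargement for a zero-loss verifier at $R=0.05$, relative to Bernstein's inequality.

| $p_\Delta$ | 0.1 | 0.5 | 0.9 | 0.94 | 0.949 |
|---|---|---|---|---|---|
| $R(1-R)/\sigma^2$ | 1.003 | 1.024 | 1.256 | 1.98 | 7.87 |

For an accurate network, a zero-loss verifier guarantees a substantial gain only once it covers nearly all the correct inputs.

With enough test points it does so. Suppose that $\mathcal X=\mathbb R^d$, $\mathcal Y$ is finite and the loss is 0–1. Suppose also that almost every correct point is verified at some positive radius. Let $A_n$ be the set of correct points with verified radius at least $1/n$. Almost every point of $A_n$ lies in the support of $\mathcal D$ restricted to $A_n$, and is therefore eventually covered. Hence $r_0\to0$ and $\sigma\to0$ almost surely. For fixed $\varepsilon$ and $\delta$, the margin in Theorem 2 is then $o(m^{-1/2})$, whatever the distribution.

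## 4 Conclusion

The same test points can both build a verified region and evaluate the network. The optimal variance for doing so is (1), whose worst case at a given mass is $v(p_\Delta)/4$. Disjoint cells of equal mass are the hardest case, since no pattern of overlap or of rare, large regions forces a larger leading term.

### 4.1 Future Work

The remainder in Theorem 2 has not been optimised and is too large for use at moderate $m$, so the tables describe the leading term only. We do not know whether the iterated logarithm is necessary. We also leave open the case of regions certified from several test points jointly, such as their convex hull, where log-convexity can fail.

## 5 Appendix

### 5.1 Obtaining the Masses

Suppose that the true label is constant on each verified neighbourhood, so that membership of a region can be decided without a label. Draw a pool of $M$ unlabelled inputs. Sample the $m$ test points from the pool with replacement, and label only those.

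Conditionally on the pool and its hidden labels, Theorem 2 applies to its empirical distribution, whose masses are obtained exactly by counting. By Theorem 1, the error on the pool is within $\sqrt{\log(2/\delta)/(2M)}$ of $R$, except with probability $\delta$. Adding this term gives a bound on $R$ with confidence $1-2\delta$.

### 5.2 Supporting Lemmas

We keep the assumptions of Theorem 2, and recall that $\beta=8kB^2/m\le64\varepsilon^2$. The *history* at any step consists of the indices, values and marks of the points used so far. Let $\mu$ be the law of a marked point. Let $G$ be the set of marked points that would have ranked below the winner in every promotion so far.

**Lemma 5.** *Given the history, the unused marked points are independent with law $\mu(\cdot\mid G)$. The event $\mathcal G$ that $\mu(G)\ge1-\beta$ throughout has probability at least $1-e^{-2L}$.*

*Proof.* We use induction on the steps. Scoring reveals a point whose index is determined by the history, so it does not affect the others. A promotion reveals the largest of $n$ independent, identically distributed points, under an order determined by the history. The marks exclude ties almost surely. Given the winner and its index, the others are independent and conditioned to rank below it. This proves the first claim.

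Each promotion multiplies $\mu(G)$ by a factor whose conditional law is that of the maximum of $n$ uniform variables. This factor can be written $e^{-E/n}$, with $E$ standard exponential and independent of the history.

There are $2kB\le m/(4B)$ promotions, and the last block has at least $m/B$ points. So $n\ge m/(2B)$ at every promotion, and
$$1-\mu(G)\le\frac{2B}m\,(E_1+\dots+E_{2kB}).$$
By Chernoff's bound, the sum exceeds $4kB$ with probability at most $(2/e)^{2kB}\le e^{-2L}$. ∎

**Lemma 6.** *Let $\lambda,t>0$, $\omega=\lambda+\beta$ and $x\in\{R-\omega,R+\omega\}$. The probability is at most $e^{-t}$ that $\mathcal G$ holds, $x$ lies strictly between $R$ and $\tilde R$, and*
$$\lambda^2\sum_{i\text{ scored}}w_i(x)\Big(1-\tfrac12e^{3\omega w_i(x)}\Big)\ge t.$$

*Proof.* Take $x=R-\omega$. Stop before the first scored point at which $x<\nu_1(\Delta_i)$ or $\mu(G)<1-\beta$. Until then, $q_i>0$ and $\theta=\theta_i(x)$ is not clipped.

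Write $w=w_i(x)$ and $g(z)=\mathbf 1\{z\notin\Delta_i\}(l(z)-\theta)$. Using $l^2\le l$, we have
$$\int g\,d\mathcal D=\omega,\qquad\int g^2\,d\mathcal D\le q_i\theta(1-\theta)+(1-2\theta)\omega\le\frac1w+\omega.$$
By Lemma 5, the conditional law of $z_i$ is within total variation distance $\beta$ of $\mathcal D$. Each of $g$ and $g^2$ takes values in an interval of length one. So $g(z_i)$ has conditional mean at least $\lambda$ and conditional second moment at most $1/w+2\omega$.

The inequality $e^{-y}\le1-y+\frac12y^2e^{|y|}$ now gives
$$\mathbb E\big[e^{-\lambda wg(z_i)}\,\big|\,\text{history}\big]\le\exp\Big(-\lambda^2w+\tfrac12\lambda^2w(1+2\omega w)e^{\lambda w}\Big)\le\exp\Big(-\lambda^2w\big(1-\tfrac12e^{3\omega w}\big)\Big).$$
Dividing each $e^{-\lambda wg(z_i)}$ by this bound and multiplying gives a non-negative supermartingale that starts at one.

On the event in the statement, $x>\tilde R\ge p_1$. The process therefore never stops, and $\psi(x)\le0$. Its final value is then at least $e^t$, and Markov's inequality applies.

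For $x=R+\omega$, stop instead when $x>1-\nu_0(\Delta_i)$ or $\mu(G)<1-\beta$. Replace $g$ by $-g$, and note that $\tilde R>x$ implies $\psi(x)>0$. ∎

**Lemma 7.** *Let $\pi$ be a probability measure on $\mathcal Z$. Let $Z_1,\dots,Z_n$ be independent, with $\pi(V(Z_i))\le\eta'$ almost surely. Then $F=\pi\big(\bigcup_iV(Z_i)\big)$ satisfies $\mathbb P(F\ge\mathbb EF+y)\le e^{-y^2/(3\eta')}$ for $0<y\le1$.*

*Proof.* We use the self-bounding inequality [16, Theorem 6.12]. Suppose that $Y\ge0$ is a function of independent variables, that $Y_i$ does not depend on the $i$th variable, and that $0\le Y-Y_i\le1$ and $\sum_i(Y-Y_i)\le Y$. Then
$$\mathbb P(Y\ge\mathbb EY+t)\le\exp\big(-t^2/(2\mathbb EY+2t/3)\big).$$
Take $Y=F/\eta'$, and obtain $Y_i$ by omitting the $i$th region. The conditions hold because the sets covered by exactly one region are disjoint. Finally, use $\mathbb EY\le1/\eta'$ and $t=y/\eta'$. ∎

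The last lemma is the main step. It shows that, after promotion, the realised mass decays essentially as early as the geometric curve of Section 3.1. A set that has escaped many test points must be hard to cover. If no remaining point can cover much of it, a predictable fraction of it survives to the end.

**Lemma 8.** *With probability at least $1-\delta/2$, the event $\mathcal G$ holds and, for both values of $b$,*
$$\sum_{i\text{ scored}}\frac1{r_{b,i}+2\gamma}\ge\frac{(1-O(\varepsilon))\,m}{u(a_b+\rho,\ r_b+\rho)}.$$

*Proof.* Fix $b$ and drop it from the notation. Put $\eta=\varepsilon^4/L$ and $d=\lceil L/\varepsilon^2\rceil$, so that $k\eta\ge L$ and $d\eta\le2\varepsilon^2$. Fix a stage $j\ge1$, and put $s=m_j/m$.

*Step 1: sets that escape the first $m_j$ points are hard to cover.* Let $U$ be the complement of $\bigcup_{i\le m_j}V(z_i)$. For $y\in\mathcal Z^d$, let $\alpha(y)$ be the probability that $V(z)$ contains some coordinate of $y$ when $z\sim\mathcal D$. Then $\mathbb P(y\in U^d)\le e^{-m_j\alpha(y)}$. By Fubini's theorem and Markov's inequality, except with probability $e^{-2L}$,
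$$\int_{U^d}e^{m_j\alpha}\,d\nu^{\otimes d}\le a^de^{2L}.$$
On this event, take any measurable $W\subseteq U$ with $\nu(W)>0$, and put $\pi=\nu(\cdot\cap W)/\nu(W)$. Restricting the integral to $W^d$ and applying Jensen's inequality gives
$$m_j\int\Big[1-\big(1-\pi(V(z))\big)^d\Big]d\mathcal D(z)\le d\log\frac a{\nu(W)}+2L.\tag{9}$$
This holds for all such $W$ simultaneously, so $W$ may depend on the whole sample.

*Step 2: a predictable fraction survives.* Among the $k$ promotions for $\nu$ in stage $j$, consider the first that removes at most a fraction $\eta$ of the unverified $\nu$-mass. If there is none, the mass left is at most $(1-\eta)^k\le e^{-L}\le\rho$.

Otherwise, condition on the history just after that promotion, which is a stopping time. Let $W\subseteq U$ be the unverified set at that time, and let $r'=\nu(W)$. We may assume $r'>0$, and define $\pi$ as in Step 1. Every marked point of $G$ lost this promotion, so its region has $\pi$-mass at most $\eta/(1-\eta)\le2\eta$.

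Let $\bar\alpha\le2\eta$ be the mean of $\pi(V(z))$ under $\mu(\cdot\mid G)$. The ratio $r/r'$ is the $\pi$-mass missed by all the unused points, of which there are at most $m-m_j$. By Lemma 5 and Jensen's inequality, its conditional mean is at least $(1-\bar\alpha)^{m-m_j}$. Lemma 7 shows that, except with probability $e^{-2L}$,
$$r/r'\ge(1-\bar\alpha)^{m-m_j}-4\varepsilon^2.\tag{10}$$

*Step 3: comparison with geometric decay.* Assume $\mathcal G$, and assume (9) and (10) for every stage and both measures. The total failure probability is at most $(4B+1)e^{-2L}\le\delta/2$.

On $G$ we have $d\pi(V(z))\le4\varepsilon^2$, so the integrand in (9) is at least $(1-2\varepsilon^2)\,d\,\pi(V(z))$ there. Since $\mu(G)\ge1-O(\varepsilon^2)$, it follows that
$$m_j\bar\alpha\le(1+O(\varepsilon^2))\big(\log(a/r')+2\varepsilon^2\big).$$
Substituting into (10) and using $\bar\alpha\le2\eta$ gives
$$\frac r{r'}\ge\exp\Big(-(1+O(\varepsilon^2))\frac{1-s}s\Big(\log\frac a{r'}+2\varepsilon^2\Big)\Big)-4\varepsilon^2.\tag{11}$$

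Define
$$c=\log\frac{a+\rho}{r+\rho}\le L,\qquad f(s)=(a+\rho)e^{-cs}=(r+\rho)e^{c(1-s)}\ge\rho.$$
Call a stage *relevant* if $s\ge\varepsilon$ and $e^{-c(1-s)}\ge\varepsilon$. Suppose that $r'>f(s)$ at a relevant stage. Then $\log(a/r')\le cs$, and (11) yields
$$\frac{r+\rho}{r'}\ge\exp\big(-c(1-s)-O(\varepsilon^2\log(1/\varepsilon))-O(\varepsilon)\big)-4\varepsilon^2\ge(1-O(\varepsilon))\,e^{-c(1-s)}.$$
So $r'\le(1+O(\varepsilon))f(s)$ at every relevant stage where $r'$ is defined. At the other relevant stages, the mass left is at most $\rho\le f(s)$. The unverified mass only decreases, and $2\gamma\le2\varepsilon f(s)$. Every point scored in a relevant stage therefore satisfies
$$r_i+2\gamma\le(1+O(\varepsilon))f(s).\tag{12}$$

*Step 4: summation.* Stage $j$ scores at least $m_{j+1}-m_j-2kB\ge(1-O(\varepsilon))(m_{j+1}-m_j)$ points. The interval $[m_j/m,m_{j+1}/m]$ has length at most $2/B$, so $f$ varies on it by a factor of at most $e^{2\varepsilon}$.

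The relevant stages form a final segment, which contains the last stage and excludes stage $0$. Let $s_0$ be the value of $s$ at the first of them. By (12),
$$\sum_{i\text{ scored}}\frac1{r_i+2\gamma}\ge(1-O(\varepsilon))\,m\int_{s_0}^1\frac{ds}{f(s)}.$$
The interval $[0,s_0]$ carries a fraction at most $\min\{s_0,\,e^{-c(1-s_0)}\}$ of $\int_0^1ds/f(s)$. The stage preceding $s_0$ is not relevant, so this fraction is $O(\varepsilon)$. Since $\int_0^1ds/f(s)=1/u(a+\rho,r+\rho)$, the lemma follows. ∎
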